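# Off-Policy Learning Control without Local Optima in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for off-policy control with arbitrary bounded linear features that has a global performance guarantee. It reads each transition once, and its work per transition is linear in the number $d$ of features. We assume bounded rewards and behavior policies that mix and give every action probability at least $1/K$. Suppose that some weight vector of norm at most $B$ approximates the optimal action-value function $Q^*$ uniformly to within $\varepsilon/2$. Then, with high probability, the learned weights converge. On average over the data distribution, their error is $O(\varepsilon/(1-\gamma)^2)$ and their greedy policy loses $O(\varepsilon/(1-\gamma)^3)$. For fixed discount $\gamma$ and fixed $K$, the algorithm stores $O(d+\log^2(B/\varepsilon))$ numbers, and it first attains these bounds after a number of transitions that is linear in the mixing time and quasi-polynomial in $dB/\varepsilon$. Neither Bellman completeness nor concentrability is assumed. The behavior policy may change between the algorithm's rounds. The constants are far too large for practical use.

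---

Maei et al. (2010) sought an off-policy control method that uses linear function approximation, accepts any features, has memory and per-step cost linear in their number, and converges. Their algorithm, Greedy-GQ, descends the projected Bellman error. They left three problems open: the algorithm can stop at a local optimum, no bound is given on the quality of the resulting policy, and the behavior policy must stay fixed.

Later work has obtained low cost or global guarantees, but has needed extra assumptions to obtain both. Finite-time analyses of Greedy-GQ reach only stationary points (Wang et al., 2022). Q-learning converges under conditions that tie the features to the sampling distribution (Melo et al., 2008; Lee & Lim, 2026). Target networks give stability, with bounds that involve a regularization bias or the failure of the feature space to be closed under the Bellman operator (Zhang et al., 2021; Chen et al., 2023). Better optimization would not suffice, because the projected Bellman equation can have several solutions (Lim & Lee, 2025). Section 4 gives an example in which $Q^*$ is exactly representable and one solution yields the worst policy.

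Representability of $Q^*$ is enough for the tournament of Xie & Jiang (2021), under a strong concentrability condition. For a fixed discount it is also enough for policy search on random trajectories (Kearns et al., 2000). Both methods store a batch of data and search the function class, which takes time exponential in $d$. Efficient batch methods assume more, such as linearity of the values of all policies (Zheng, 2026). When the horizon grows with $d$, learning with only linear optimal value functions is computationally hard (Kane et al., 2022).

We present *Split-GQ*, which addresses all three problems. We assume bounded rewards and features, and mixing behavior policies that give each action probability at least $1/K$. For fixed $\gamma$ and $K$ the algorithm has the following properties: 1) its cost per transition is $O(d)$, and so is its memory, up to an additive polylogarithmic term; 2) its error in a data-weighted norm is within a constant factor of the best uniform approximation error of the features; 3) its sample complexity is quasi-polynomial and depends on the state space only through the mixing time; and 4) given bounds on the approximation error, the weight norm and the mixing time, it converges with high probability even if the behavior policy is changed arbitrarily between rounds.

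The main idea is to treat the two signs of the temporal-difference (TD) error differently. A positive error receives a gradient-corrected update, as in Greedy-GQ. A negative error receives an uncorrected update, as in Q-learning, and only when no appreciable positive error can be found. Errors are located by nonnegative weights that are polynomials in the recent features. These weights are never stored.

Several ingredients are borrowed. The convexity behind the first update underlies approximate linear programming (de Farias & Van Roy, 2003) and convex Q-learning (Lu et al., 2021). Bellman errors have been tested against rich function classes by Feng et al. (2019) and Zanette & Wainwright (2022). Probing the range of a function with sum-of-squares densities is due to Lasserre (2011). We also use $L_p$ error propagation (Munos, 2007), the perceptron argument (Novikoff, 1962), and recursive squaring in small space (Savitch, 1970).

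## 1. The learning problem

Consider an MDP with a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and discount $\gamma\in(0,1)$. Write $c=1-\gamma$. Let $T^*$ be the Bellman optimality operator, and let $Q^*$ and $V^*$ be the optimal value functions. Given features $\varphi(s,a)\in\mathbb R^d$, put
$$Q_\theta(s,a)=\theta^\top\varphi(s,a),\qquad V_\theta(s)=\max_a Q_\theta(s,a).$$
Let $\pi_\theta$ be the greedy policy, with ties broken in a fixed order.

The learner observes one trajectory $S_0,A_0,R_1,S_1,\dots$, without resets, and divides time into *rounds*. During round $i$, actions are drawn from a stationary behavior policy $b_i$. This policy may be chosen at the start of the round as any function of the past, including the learner's weights. Its probabilities need not be known to the learner. The *latent learning* problem of Maei et al. (2010) is the case in which all $b_i$ are equal.

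We write $\mu_i$ for the stationary state–action distribution of $b_i$, and also for its state marginal. The norm of $L_p(\mu)$ is $\|\cdot\|_{p,\mu}$, and $\|\cdot\|$ is the Euclidean norm.

Besides $\gamma$, the algorithm takes as inputs an exploration bound $K\ge2$, an integer mixing bound $\tau\ge1$, a radius $B\ge1$, a tolerance $\varepsilon\in(0,1]$ and a failure probability $\zeta\in(0,1)$.

## 2. Derivation of Split-GQ

Fix a round, with current weights $\theta$ satisfying $\|\theta\|\le B$. The expectation $\mathbb E$ refers to the stationary process of that round's behavior policy, indexed by $t\in\mathbb Z$. Let $H$ be the history up to and including $(S_0,A_0)$. Put $\varphi_t=\varphi(S_t,A_t)$ and $\hat\varphi_1=\varphi(S_1,\pi_\theta(S_1))$. The TD error is
$$\delta=R_1+\gamma V_\theta(S_1)-\theta^\top\varphi_0 .$$

Let $\theta^\circ$ be any comparison vector with $\|\theta^\circ\|\le B$. Let $\delta^\circ$ be its TD error and $\beta=\|T^*Q_{\theta^\circ}-Q_{\theta^\circ}\|_\infty$ its *residual*, so that $|\mathbb E[\delta^\circ|H]|\le\beta$. Define
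$$\Delta=\theta^\circ-\theta,\qquad e=\Delta^\top\varphi_0,\qquad D=V_{\theta^\circ}(S_1)-V_\theta(S_1).$$
Then
$$\delta=\delta^\circ+e-\gamma D,\tag{1}$$
$$\Delta^\top\hat\varphi_1\le D\le\max_a\Delta^\top\varphi(S_1,a).\tag{2}$$
Hence every $H$-measurable weight $w\ge0$ with $\mathbb E[w]\le1$ satisfies
$$\Delta^\top\mathbb E[w(\varphi_0-\gamma\hat\varphi_1)]\ \ge\ \mathbb E[w\delta]-\beta,\tag{3}$$
$$-\Delta^\top\mathbb E[w\varphi_0]\ \ge\ -\mathbb E[w\delta]-\beta-\gamma\,\mathbb E[wD].\tag{4}$$

By (3), a weighted TD error larger than $\beta$ always gives a direction toward $\theta^\circ$. By (4), a negative weighted TD error gives such a direction if $\mathbb E[wD]$ is small by comparison. We cannot observe $D$. We therefore need a class of weights rich enough that the absence of positive TD errors bounds $\mathbb E[wD]$.

Set
$$\rho=1+\frac c2,\quad \eta=\frac{c^2}{20},\quad k=\Big\lceil\frac{\ln K}{\eta}\Big\rceil,\quad N=\Big\lceil\frac{\ln(2B/\varepsilon)}{\ln\rho}\Big\rceil,\quad \lambda=\frac\eta2\Big(\frac{\varepsilon}{4B}\Big)^{2k}.$$
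These choices give
$$\gamma\rho\le1-c/2,\qquad (1+\eta)^{2k}\ge K,\qquad 2B/\varepsilon\le\rho^N\le3B/\varepsilon.\tag{5}$$
Let $\bar\varphi_t=(1,\varphi_t)/\sqrt2\in\mathbb R^{d+1}$. Define $\Psi_0=1$ and, for $1\le j\le N$,
$$\Psi_j=\bar\varphi_0^{\otimes k}\otimes\bar\varphi_{-1}^{\otimes k}\otimes\cdots\otimes\bar\varphi_{1-j}^{\otimes k}.$$

**Definition 1.** A weight is *admissible* if it is zero or has the form
$$w=\frac{\Psi_j^\top X\Psi_j}{\rho^j\big(\mathbb E[\Psi_j^\top X\Psi_j]+\lambda^j\big)},\tag{6}$$
where $0\le j\le N$ and $X$ is positive semidefinite with trace one. For a bounded random variable $F$, let $[\![F]\!]$ be the supremum of $\mathbb E[wF]$ over admissible $w$.

Admissible weights are nonnegative, are $H$-measurable, and have mean at most one. The functional $[\![\cdot]\!]$ is nonnegative, subadditive and positively homogeneous, and $[\![F]\!]\le\|\mathbb E[F|H]\|_\infty$. Diagonalizing $X$ shows that, for $\sigma\ge0$, we have $[\![F]\!]\le\sigma$ if and only if
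$$\mathbb E\big[(v^\top\Psi_j)^2F\big]\le\sigma\rho^j\big(\mathbb E[(v^\top\Psi_j)^2]+\lambda^j\|v\|^2\big)\quad\text{for all } j\le N\text{ and all }v.\tag{7}$$

In each round the algorithm makes a *measurement*, consisting of two numbers $u,l\ge0$ and two vectors $g_+,g_-\in\mathbb R^d$.

**Definition 2.** A measurement is *accurate* if there are admissible weights $w_+,w_-$ such that

(E1) $|u-\mathbb E[w_+\delta]|\le\varepsilon/4$ and $|l+\mathbb E[w_-\delta]|\le\varepsilon/4$;

(E2) $[\![\delta]\!]\le u+\varepsilon$ and $[\![-\delta]\!]\le l+\varepsilon$;

(E3) $\|g_+-\mathbb E[w_+(\varphi_0-\gamma\hat\varphi_1)]\|\le\varepsilon/(8B)$ and $\|g_--\mathbb E[w_-\varphi_0]\|\le\varepsilon/(8B)$.

Appendix A gives the procedure that makes the measurement. Let $\Pi_B$ be the Euclidean projection onto the ball of radius $B$. *Split-GQ* starts from $\theta=0$ and ends each round with
$$\theta\leftarrow\begin{cases}\Pi_B\big(\theta+\tfrac\varepsilon9\,g_+\big)&\text{if }u\ge3\varepsilon,\\[2pt] \Pi_B\big(\theta-\tfrac\varepsilon9\,g_-\big)&\text{if }u<3\varepsilon\text{ and }l\ge20\varepsilon/c,\\[2pt] \theta&\text{otherwise.}\end{cases}\tag{8}$$
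In the first two cases we say that the round *updates*. In the third it *accepts* $\theta$.

## 3. Convergence analysis

We make the following assumptions on the data.

(M1) $|R_t|\le1$.

(M2) $b_i(a|s)\ge1/K$ for all $i,s,a$.

(M3) Under each $b_i$, from any initial state, the law of the state after $t$ steps is within $2^{-\lfloor t/\tau\rfloor}$ of $\mu_i$ in total variation.

Our assumptions on the features are as follows.

(P1) $\|\varphi(s,a)\|\le1$ for all $s,a$.

(P2) Some $\theta^\circ$ with $\|\theta^\circ\|\le B$ has residual $\beta\le\varepsilon$.

Condition (P2) holds whenever $\|\theta^\circ\|\le B$ and $\|Q_{\theta^\circ}-Q^*\|_\infty\le\varepsilon/2$. It concerns a single function and requires no closure under $T^*$. The feature covariance matrix may be singular.

Define
$$\Gamma=\frac{\ln K}{(1-\gamma)^3}\,\ln^2\frac{4dB}{\varepsilon}.$$
Constants in $O(\cdot)$ are absolute unless we say that $\gamma$ and $K$ are fixed. Our main result is the following.

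**Theorem 1.** *Assume (M1)–(M3) and (P1)–(P2).*

*(a) Split-GQ stores $O(d+\Gamma)$ numbers and performs $O(|\mathcal A|d+k)$ operations per transition. Round $i$ lasts at most $\tau e^{O(\Gamma^2)}\ln(2i/\zeta)$ transitions.*

*(b) With probability at least $1-\zeta$, at most $9B^2/\varepsilon^2$ rounds of the infinite run update, so the weights converge. On the same event, every other round $i$ accepts a vector $\theta$ with*
$$\|Q_\theta-Q^*\|_{2k,\mu_i}\le\frac{170\,\varepsilon}{(1-\gamma)^2},\qquad \int\big(V^*-V^{\pi_\theta}\big)\,d\mu_i\le\frac{400\,\varepsilon}{(1-\gamma)^3}.$$

On this event, the first acceptance occurs within $\tau e^{O(\Gamma^2)}\ln(2/\zeta)$ transitions. For fixed $\gamma$ and $K$ this is $\tau\exp(O(\ln^4(4dB/\varepsilon)))\ln(2/\zeta)$. The theorem allows $b_i$ to be a mixture of the current greedy policy and the uniform policy, provided that (M2) and (M3) hold.

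In latent learning, the bounds $B$, $\varepsilon$ and $\tau$ need not be known.

**Corollary 2.** *Fix $\gamma$, $K$ and the behavior policy. Assume (M1), (M2), (P1), and (M3) with some unknown $\tau$. A restarted version of Split-GQ uses $O(d)$ operations per transition and $O(d+\log^2t)$ numbers at time $t$, and it reports vectors $\theta_t$ such that, almost surely,*
$$\limsup_{t\to\infty}\|Q_{\theta_t}-Q^*\|_{2k,\mu}\le\frac{700}{(1-\gamma)^2}\,\inf_\theta\|Q_\theta-Q^*\|_\infty .$$
*In particular, if $Q^*=Q_{\theta^*}$ and $\mathbb E[\varphi_0\varphi_0^\top]$ is nonsingular, then $\theta_t\to\theta^*$ almost surely.*

Under exact representability, the quasi-polynomial factor can be made independent of the accuracy.

**Corollary 3.** *Fix the behavior policy and assume (M1)–(M3) and (P1). Suppose that $Q^*=Q_{\theta^*}$ with $\|\theta^*\|\le B$, and that $\mathbb E[\varphi_0\varphi_0^\top]\succeq\kappa I$ for a known $\kappa>0$. Let $\Gamma_0$ be $\Gamma$ with $B/\varepsilon$ replaced by $300/(c^2\sqrt\kappa)$. For any $\varepsilon'\in(0,B)$, a restarted version of Split-GQ finds $\theta$ with $\|\theta-\theta^*\|\le\varepsilon'$ with probability at least $1-\zeta$. It stores $O(d+\Gamma_0)$ numbers and uses $\tau e^{O(\Gamma_0^2)}(B/\varepsilon')^2$ transitions, up to factors polylogarithmic in $B/\varepsilon'$ and $1/\zeta$.*

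The analysis has three parts. We first bound the next-state difference $D$ by the current error $e$, almost separately for each sign. We then show that an accurate round either moves toward $\theta^\circ$ or accepts a good vector. Finally, we bound the loss of the greedy policy and count the updates. Conditions (M1)–(M3) and (P1) are in force throughout this section.

### 3.1. Propagation of the error

Put $U=\max\{[\![e]\!],\varepsilon\}$ and $L=\max\{[\![-e]\!],\varepsilon\}$.

**Proposition 4.** *We have*
$$[\![D]\!]\le\rho\Big(U+\frac\eta2(U+L)\Big),\qquad [\![-D]\!]\le\rho\Big(L+\frac\eta2(U+L)\Big),\qquad \|e\|_{2k,\mu}\le2(U+L).$$

*Proof.* We verify (7) for $D$ and $-D$. At level $j=N$ this is immediate, since $|D|\le2B\le\rho^N\min\{U,L\}$ by (2) and (5).

Fix $j<N$ and $v$, and let $q=v^\top\Psi_j$. Let
$$m=\rho^{j+1}\frac{U-L}2,\qquad h=\rho^{j+1}\frac{U+L}2$$
be the midpoint and half-length of the interval $[-\rho^{j+1}L,\ \rho^{j+1}U]$. Define the normalized next error
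$$x=\frac{\Delta^\top\varphi_1-m}h .$$

We first bound $\mathbb E[q^2x^{2k}]$. Since $|m|\le h$, $h\ge\varepsilon$ and $\|\Delta\|\le2B$, each of $1$, $x$, $1+x$ and $1-x$ is a linear function of $\bar\varphi_1$ whose coefficient vector has norm at most $4B/\varepsilon$. For $0\le i<k$, let $P_i^\pm=(1\pm x)x^i$. This is a product of $k$ such functions. Hence $P_i^\pm=y^\top\bar\varphi_1^{\otimes k}$ for some $y$ with $\|y\|\le(4B/\varepsilon)^k$.

It follows that $qP_i^\pm$ is the variable $(y\otimes v)^\top\Psi_{j+1}$, shifted forward by one time step. By the choice of $\lambda$,
$$\lambda^{j+1}\|y\otimes v\|^2\le\tfrac\eta2\lambda^j\|v\|^2.$$
Moreover,
$$1-x=\frac{\rho^{j+1}U-\Delta^\top\varphi_1}h,\qquad 1+x=\frac{\rho^{j+1}L+\Delta^\top\varphi_1}h .$$
By stationarity we may apply (7) at level $j+1$, first to $e$ with $\sigma=U$ and then to $-e$ with $\sigma=L$. This gives
$$\mathbb E\big[(qP_i^+)^2(1-x)\big]\ge-\frac{\rho^{j+1}U}h\cdot\frac\eta2\lambda^j\|v\|^2,$$
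$$\mathbb E\big[(qP_i^-)^2(1+x)\big]\ge-\frac{\rho^{j+1}L}h\cdot\frac\eta2\lambda^j\|v\|^2.$$
The right-hand sides add up to $-\eta\lambda^j\|v\|^2$. The identity
$$1-x^{2k}=\frac12\sum_{i=0}^{k-1}\Big[(P_i^+)^2(1-x)+(P_i^-)^2(1+x)\Big]$$
therefore yields
$$\mathbb E[q^2x^{2k}]\le\mathbb E[q^2]+\frac{k\eta}2\lambda^j\|v\|^2.\tag{9}$$

Next we pass from the sampled action to all actions. Let
$$M=\max_a\big|\Delta^\top\varphi(S_1,a)-m\big|/h.$$
Given $H$ and $S_1$, the maximizing action is taken with probability at least $1/K$. Hence
$$\mathbb E[q^2M^{2k}]\le K\,\mathbb E[q^2x^{2k}]\le(1+\eta)^{2k}\,\mathbb E[q^2x^{2k}].$$
Apply the inequality $z\le1+(z^{2k}-1)/(2k)$ to $z=M/(1+\eta)$ and use (9). We obtain
$$\mathbb E[q^2M]\le(1+\eta)\Big(\mathbb E[q^2]+\frac\eta4\lambda^j\|v\|^2\Big)\le(1+\eta)\mathbb E[q^2]+\eta\lambda^j\|v\|^2.$$
By (2), $|D-m|\le hM$. Since $h\pm m\ge0$, it follows that
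$$\mathbb E[\pm q^2D]\le(h\pm m+\eta h)\big(\mathbb E[q^2]+\lambda^j\|v\|^2\big).$$
As $h+m=\rho^{j+1}U$ and $h-m=\rho^{j+1}L$, this proves the first two claims.

For the last claim, take $j=0$ and $v=1$ in (9). Then $\mathbb E[x^{2k}]\le1+k\eta/2\le(1+\eta)^{2k}$. By stationarity,
$$\|e\|_{2k,\mu}\le|m|+(1+\eta)h\le(2+\eta)\rho\,\frac{U+L}2\le2(U+L).\qquad\square$$

### 3.2. Progress or acceptance

**Proposition 5.** *Suppose that the measurement of a round is accurate. Let $\theta^\circ$ be any vector with $\|\theta^\circ\|\le B$, and let $\beta$ be its residual.*

*(i) If the round accepts $\theta$, then $\|Q_\theta-Q^*\|_{2k,\mu}\le150\varepsilon/c^2+13\beta/c$.*

*(ii) If $\beta\le\varepsilon$ and the round updates, then $\|\theta^\circ-\theta\|^2$ decreases by at least $\varepsilon^2/9$.*

*Proof.* Proposition 4 and (5) give
$$\gamma[\![D]\!]\le\Big(1-\frac c2\Big)U+\frac\eta2(U+L).\tag{10}$$
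By (1) and (E2), $[\![e]\!]\le u+\varepsilon+\beta+\gamma[\![D]\!]$. If $U=[\![e]\!]$, these two inequalities imply
$$cU\le2(u+\varepsilon+\beta)+\eta(U+L).\tag{11}$$
If $U=\varepsilon$, then (11) holds trivially. The same argument applied to $-e$ gives
$$cL\le2(l+\varepsilon+\beta)+\eta(U+L).$$
Adding these and using $c-2\eta\ge0.9c$, we get
$$U+L\le\frac3c\,(u+l+2\varepsilon+2\beta).\tag{12}$$

Suppose that the round accepts. Then $u<3\varepsilon$ and $l<20\varepsilon/c$, so $U+L\le75\varepsilon/c^2+6\beta/c$. Since $T^*$ is a $\gamma$-contraction, $\|Q_{\theta^\circ}-Q^*\|_\infty\le\beta/c$. Claim (i) now follows from the last bound in Proposition 4.

For (ii), let $g$ be the direction used in (8), either $g_+$ or $-g_-$. We show that $\Delta^\top g\ge\varepsilon$. By (E3), replacing $g$ by the corresponding expectation changes $\Delta^\top g$ by at most $\varepsilon/4$.

If $u\ge3\varepsilon$, then (3) and (E1) give
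$$\Delta^\top g_+\ge u-\frac\varepsilon4-\beta-\frac\varepsilon4\ge\frac32\varepsilon .$$

Otherwise $u<3\varepsilon$ and $l\ge20\varepsilon/c$. Then (11) gives $U\le10\varepsilon/c+\eta(U+L)/c$, and (12) gives $U+L\le3(l+7\varepsilon)/c$. Substituting in (10),
$$\gamma[\![D]\!]\le\frac{10\varepsilon}c+\frac{3\eta}{2c}(U+L)\le\frac{10\varepsilon}c+\frac9{40}(l+7\varepsilon)\le\frac l4+\frac{12\varepsilon}c .$$
Since $\mathbb E[w_-D]\le[\![D]\!]$, inequality (4) and (E1) give
$$-\Delta^\top g_-\ge l-\frac\varepsilon4-\beta-\gamma[\![D]\!]-\frac\varepsilon4\ge\frac{3l}4-\frac{12\varepsilon}c-\frac32\varepsilon\ge\frac32\varepsilon .$$

In both cases $\|g\|\le3$. Projection does not increase the distance to $\theta^\circ$, so the new squared distance is at most
$$\Big\|\Delta-\frac\varepsilon9g\Big\|^2\le\|\Delta\|^2-\frac{2\varepsilon^2}9+\frac{\varepsilon^2}9 .\qquad\square$$

### 3.3. The greedy policy and the number of updates

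**Proposition 6.** *Let $\mu$ be stationary for a policy satisfying (M2). For every $\theta$,*
$$\int(V^*-V^{\pi_\theta})\,d\mu\le\frac{2.3}c\,\|Q_\theta-Q^*\|_{2k,\mu}.$$

*Proof.* Let $f(s)=\max_a|Q_\theta(s,a)-Q^*(s,a)|$. Then $V^*(s)-Q^*(s,\pi_\theta(s))\le2f(s)$. Let $\nu_t$ be the law of the state after $t$ steps of $\pi_\theta$ started from $\mu$. Unrolling the Bellman equations gives
$$\int(V^*-V^{\pi_\theta})\,d\mu\le2\sum_{t\ge0}\gamma^t\int f\,d\nu_t .$$
Stationarity and (M2) imply $\nu_t\le K^t\mu$, by induction on $t$. By Jensen's inequality, (M2) and (5),
$$\int f\,d\nu_t\le K^{(t+1)/(2k)}\|Q_\theta-Q^*\|_{2k,\mu}\le(1+\eta)^{t+1}\|Q_\theta-Q^*\|_{2k,\mu}.$$
The claim follows because $2(1+\eta)/(1-\gamma(1+\eta))\le2.1/(0.95c)\le2.3/c$. $\square$

*Proof of Theorem 1.* In round $i$, use Theorem 8 of Appendix A with failure probability $\zeta/(2i^2)$, conditionally on the past. This gives (a). It also shows that all measurements are accurate with probability at least $1-\zeta$.

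The vector $\theta^\circ$ in (P2) does not depend on the behavior policy, and initially $\|\theta^\circ-\theta\|^2\le B^2$. By Proposition 5(ii), at most $9B^2/\varepsilon^2$ rounds update. Propositions 5(i) and 6 give the bounds for the remaining rounds. $\square$

*Proof of Corollary 2.* In stage $i=1,2,\dots$, set $B=\tau=2^i$ and $\zeta=2^{-i}$. For each $\varepsilon\in\{1,\frac12,\dots,2^{-i}\}$, run Split-GQ from zero until it accepts or has completed more than $9B^2/\varepsilon^2$ rounds. Throughout the next stage, report the vector accepted with the smallest $\varepsilon$, or zero if there is none.

Stage $i$ needs $O(d+i^2)$ numbers and lasts at least $2^i$ transitions. This gives the memory bound.

Theorem 8 does not use (P2). Hence, by the Borel–Cantelli lemma, almost surely all measurements in all sufficiently late stages are accurate. Fix any $\theta^\circ$ with residual $\beta\le1$. In late stages $\|\theta^\circ\|\le B$, so every run with $\varepsilon\ge\beta$ accepts. The reported vector therefore comes from a run with $\varepsilon\le\max\{2\beta,2^{-i}\}$. Proposition 5(i), which does not require $\beta\le\varepsilon$, bounds the limit superior by $313\beta/c^2$.

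The zero vector has residual at most one, and every $\theta$ has residual at most $2\|Q_\theta-Q^*\|_\infty$. Taking the infimum over $\theta^\circ$ finishes the proof. $\square$

*Proof of Corollary 3.* Suppose that $\|\theta^*-\bar\theta\|\le r\le B$. This holds initially with $\bar\theta=0$ and $r=B$. Write $\theta=\bar\theta+r\vartheta$. Run Split-GQ on $\vartheta$ with radius one and tolerance $c^2\sqrt\kappa/300$. Compute $\delta$ and $\hat\varphi_1$ from $\theta$, and use $\delta/r$ in place of $\delta$.

After division by $r$, relations (1)–(4) hold with $\Delta=(\theta^*-\theta)/r$ and $\beta=0$. The proofs of Propositions 4 and 5 therefore apply. At acceptance,
$$\sqrt\kappa\,\|\Delta\|\le\|e\|_{2k,\mu}\le\sqrt\kappa/2,$$
so we may restart from $\theta$ with $r$ halved.

In such a run, $|\mathbb E[\delta/r\,|H]|\le4$ and $|\delta/r|\le7B/r$. Only Step 1 of Appendix A uses a bound on the TD error itself rather than on its conditional mean. The cost of that step grows by a factor $O((B/r)^2\ln(2B/r))$. Summing over the $\lceil\log_2(B/\varepsilon')\rceil$ runs, with $\zeta$ divided equally among them, gives the result. $\square$

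## 4. Two examples

The first example shows that minimizing the projected Bellman error is not enough. There is one state and there are two actions, chosen uniformly. Let $\gamma=0.9$, let the features be $1$ and $1/2$, and let the rewards be $-0.55$ and $-0.05$. Then $Q^*=Q_{\theta^*}$ with $\theta^*=-1$, and the second action is optimal, with value $-0.5$.

For $\theta>0$ one finds $\mathbb E[\delta\varphi_0]=0.05(\theta-5.75)$. Thus $\theta=5.75$ is an isolated global minimizer of the objective of Greedy-GQ. Its greedy policy takes the first action and has value $-5.5$.

At this point the two TD errors are $-1.125$ and $2.25$, and they cancel against the feature. An admissible weight proportional to $(1-\varphi_0)^2$ isolates the positive one. For that action $\varphi_0-\gamma\hat\varphi_1=-0.4$, so the direction in (3) points toward $\theta^*$.

The second example is the standard combination lock. It shows that, under our assumptions, the exponent in the sample complexity must depend on $\gamma$ and $K$, even with unlimited memory.

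**Proposition 7.** *Let $K,m\ge2$ be integers. There are two MDPs with common features and behavior policy that satisfy (M1)–(M3) and (P1), with $d=2$ and $\tau=1$, and in which $Q^*$ is represented exactly by a vector of norm $\sqrt2/c$. On one of them, any estimate $\hat Q$ based on at most $K^m/2$ stationary transitions has $\|\hat Q-Q^*\|_{2,\mu}\ge\gamma^{m+1}/3$ with probability at least $1/4$.*

*Proof.* Take states $0,\dots,m$ and $K$ uniformly chosen actions. In a state $s<m$, the first action leads to $s+1$ and the others lead to $0$, all with reward zero. In state $m$, every action leads to $0$, with reward $+1$ in one MDP and $-1$ in the other. Let $Q^*_\pm$ be the two optimal action-value functions, and put $\varphi=c\,(Q_+^*,Q_-^*)/\sqrt2$.

Each step enters state $0$ with probability at least $1/2$, so $\tau=1$ and $\mu(0)\ge1/2$. Also, $Q_+^*(0,a)\ge\gamma^{m+1}$ and $Q_-^*(0,a)=0$ for every $a$. Hence $\|Q_+^*-Q_-^*\|_{2,\mu}>2\gamma^{m+1}/3$.

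Since $\mu(m)\le K^{-m}$, with probability at least $1/2$ no observed transition starts in state $m$. On this event the data have the same law in both MDPs, and no estimate is within $\gamma^{m+1}/3$ of both functions. $\square$

For fixed $\gamma$ and $K$, accuracy $\varepsilon$ therefore requires $\Omega(\varepsilon^{-\ln K/\ln(1/\gamma)})$ transitions.

## 5. Conclusions and future work

For a fixed discount and exploratory, mixing behavior, near-linear memory suffices for off-policy control with arbitrary bounded features and a global performance guarantee. The guarantee survives changes of behavior between rounds because, with high probability, every update moves toward one fixed vector.

The result has several limits. The sample bound is quasi-polynomial, and we do not know whether a polynomial bound is possible with the same memory. The weights change only at the ends of very long rounds, during which the behavior policy must be fixed. The linear cost per transition is obtained by spreading work over the round, so the memory bound is the more substantial of the two resource claims. We have not tried to optimize the powers of $1/(1-\gamma)$.

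Sections 3.1 and 3.2 use the measurement only through Definition 2. A faster way to find weights with extreme TD error would therefore improve the sample bound directly.

## A. Results on measurement in small memory

The matrices in (6) are too large to store. We recompute each entry whenever it is needed, using the recursion of Savitch (1970) with fresh sample averages at the leaves. For the general connection between memory and statistical queries, see Steinhardt et al. (2016).

**Theorem 8.** *Assume (M1)–(M3) and (P1). Fix a behavior policy, a vector $\theta$ with $\|\theta\|\le B$, and $\zeta'\in(0,1)$. From any initial state, the procedure below returns an accurate measurement with probability at least $1-\zeta'$. It uses at most $\tau e^{O(\Gamma^2)}\ln(2/\zeta')$ transitions, stores $O(d+\Gamma)$ numbers, and performs $O(|\mathcal A|d+k)$ operations per transition.*

*Proof.* Every $\Psi_j$ has norm at most one and dimension at most $n=(d+1)^{kN}$. Set
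$$\Lambda=\frac{16B^2}\varepsilon,\qquad p=\Big\lceil\log_2\frac{12\Lambda\ln n}{\varepsilon\lambda^N}\Big\rceil,\qquad \xi_i=\frac{\varepsilon\lambda^N}{480B^3dn^2}\,(5n)^{-3(p-i)}\quad(0\le i\le p).$$
The quantities $\ln n$, $\ln(1/\lambda^N)$ and $p$ are all $O(\Gamma)$. Consequently $\ln(1/\xi_0)=O(\Gamma^2)$.

Below, $F$ is one of $1$, $\delta$, a coordinate of $\varphi_0$, or a coordinate of $\varphi_0-\gamma\hat\varphi_1$. In each case $|F|\le4B$. After Step 1 we use only the weaker bound $|\mathbb E[F|H]|\le4B$.

**Step 1: Moments.** A *query* asks for $\mathbb E[F\,\Psi_j(x)\Psi_j(y)]$ to within $\xi_0$, where $x$ and $y$ are coordinate indices. Written in base $d+1$, each index names $k$ coordinates of $\bar\varphi$ at each of $j$ consecutive times. One sample of the integrand can thus be formed as a running product. This takes $O(k)$ operations per transition, plus $O(|\mathcal A|d)$ for $F$.

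Before each sample, let $\tau\lceil\log_2(16B/\xi_0)\rceil$ transitions pass. By (M3), the conditional mean of the sample, given the history before the wait, is within $\xi_0/2$ of its stationary mean. By the Azuma–Hoeffding inequality, the average of
$$\big\lceil128B^2\xi_0^{-2}\ln(2/\zeta'')\big\rceil$$
samples answers the query correctly with conditional probability at least $1-\zeta''$. In Steps 2–5, suppose that all queries are answered correctly. Repeated queries need not receive identical answers.

**Step 2: Candidate weights.** A *candidate* consists of a sign $\pm$, a level $j\le N$, and a multiple $\sigma$ of $\varepsilon/4$ in $[0,4B]$. For each candidate, define
$$A=\mathbb E\big[(\pm\delta-\rho^j\sigma)\Psi_j\Psi_j^\top\big],\qquad X_0=\frac{A+2\Lambda I}{3\Lambda},\qquad X_{i+1}=\frac{X_i^2}{\operatorname{tr}X_i^2}.$$
By (5), $A$ has operator norm at most $\Lambda$, so the eigenvalues of $X_0$ lie in $[1/3,1]$. The candidate's weight $w$ is given by (6) with $X=X_p$. It is defined by exact expectations and does not depend on the samples.

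Let $E=2^p$, and let $\chi$ be the largest eigenvalue of $X_0$. Then $X_p=X_0^E/\operatorname{tr}X_0^E$. The power-mean inequality gives
$$\operatorname{tr}(X_pX_0)\ge\big(\operatorname{tr}X_0^E/n\big)^{1/E}\ge n^{-1/E}\chi\ge\chi-\frac{\ln n}E .$$
Hence $\operatorname{tr}(X_pA)$ is within $3\Lambda\ln n/E\le\varepsilon\lambda^N/4$ of the largest eigenvalue of $A$.

Suppose that $[\![\pm\delta]\!]>0$. Choose $\sigma$ on the grid with $[\![\pm\delta]\!]-\varepsilon/4\le\sigma<[\![\pm\delta]\!]$. By (7), there is a level $j$ at which the largest eigenvalue of $A$ exceeds $\sigma\rho^j\lambda^j$. For this candidate,
$$\mathbb E[\pm\delta\,\Psi_j^\top X_p\Psi_j]\ge\sigma\rho^j\big(\mathbb E[\Psi_j^\top X_p\Psi_j]+\lambda^j\big)-\varepsilon\lambda^N/4 .$$
The denominator in (6) is at least $\lambda^N$, so
$$\mathbb E[\pm w\delta]\ge\sigma-\varepsilon/4\ge[\![\pm\delta]\!]-\varepsilon/2.\tag{13}$$
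If $[\![\pm\delta]\!]=0$, the zero weight satisfies (13).

**Step 3: Matrix entries.** Two queries give an entry of $X_0$ to within $\xi_0$. To compute an entry of $X_{i+1}$, use
$$X_{i+1}(x,y)=\frac{\sum_zX_i(x,z)X_i(z,y)}{\sum_{z,z'}X_i(z,z')^2},$$
obtaining every entry on the right by a new recursive call. This takes at most $3n^2$ calls, and each depth of the recursion stores $O(1)$ indices and accumulators.

We claim that the entries of $X_i$ are computed to within $\xi_i$. Assume this for some $i<p$. All exact entries have absolute value at most one, so the numerator and denominator each have error at most $3n^2\xi_i$. The exact denominator is at least $1/(9n)$. Since $\xi_i\le(5n)^{-3}$, the computed denominator is at least $1/(18n)$. The exact quotient has absolute value at most one, so the error of the computed quotient is at most
$$18n\cdot6n^2\xi_i\le(5n)^3\xi_i=\xi_{i+1}.$$

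**Step 4: Weighted expectations.** For a candidate's weight,
$$\mathbb E[wF]=\rho^{-j}\,\frac{\sum_{x,y}X_p(x,y)\,\mathbb E[F\,\Psi_j(x)\Psi_j(y)]}{\lambda^j+\sum_{x,y}X_p(x,y)\,\mathbb E[\Psi_j(x)\Psi_j(y)]}.$$
Evaluate both sums term by term, using Steps 1 and 3. Each has error at most $6Bn^2\xi_p\le\lambda^N/2$. The exact quotient has absolute value at most $4B$, and its denominator is at least $\lambda^N$. Thus $\mathbb E[wF]$ is obtained to within
$$\frac{2(1+4B)\cdot6Bn^2\xi_p}{\lambda^N}\le\frac\varepsilon{8Bd}.$$

**Step 5: The measurement.** For each sign, estimate $\mathbb E[\pm w\delta]$ for the candidates one after another, and remember the candidate with the largest estimate. Include the zero weight, with estimate zero. Call the selected weights $w_+$ and $w_-$, and call their estimates $u$ and $l$. Step 4 gives (E1), and together with (13) it gives (E2). Then compute $g_+$ and $g_-$ one coordinate at a time by Step 4. This gives (E3).

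**Step 6: Resources.** Step 5 evaluates $O(NB/\varepsilon+d)$ weighted expectations. Each uses $O(n^2(3n^2)^p)$ queries, so there are $e^{O(\Gamma^2)}$ queries in all. Take $\zeta''$ to be $\zeta'$ divided by this number. A union bound gives the success probability, and Step 1 gives the number of transitions.

The arithmetic outside the queries takes $e^{O(\Gamma^2)}$ operations. We perform these one per transition, ignoring the data meanwhile. The memory holds a constant number of vectors in $\mathbb R^d$ and a recursion stack of depth $p=O(\Gamma)$. $\square$

The memory bound does not come from packing data into real numbers. Apart from its parameters and the vectors in $\mathbb R^d$, the procedure stores only indices, counters, and running sums and products, and its finest tolerance is $\xi_0=e^{-O(\Gamma^2)}$.

## References

Chen, Z., Clarke, J.-P., and Maguluri, S. T. Target network and truncation overcome the deadly triad in Q-learning. *SIAM Journal on Mathematics of Data Science*, 5(4), 2023.

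de Farias, D. P. and Van Roy, B. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6), 2003.

Feng, Y., Li, L., and Liu, Q. A kernel loss for solving the Bellman equation. In *NeurIPS*, 2019.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. In *NIPS-12*, 2000.

Lasserre, J. B. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 21(3), 2011.

Lee, D. and Lim, H.-D. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

Lim, H.-D. and Lee, D. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.

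Lu, F., Mehta, P. G., Meyn, S. P., and Neu, G. Convex Q-learning. In *American Control Conference*, 2021.

Maei, H. R., Szepesvári, Cs., Bhatnagar, S., and Sutton, R. S. Toward off-policy learning control with function approximation. In *ICML*, 2010.

Melo, F. S., Meyn, S. P., and Ribeiro, M. I. An analysis of reinforcement learning with function approximation. In *ICML*, 2008.

Munos, R. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46(2), 2007.

Novikoff, A. B. J. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

Savitch, W. J. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.

Steinhardt, J., Valiant, G., and Wager, S. Memory, communication, and statistical queries. In *COLT*, 2016.

Wang, Y., Zhou, Y., and Zou, S. Finite-time error bounds for Greedy-GQ. arXiv:2209.02555, 2022.

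Xie, T. and Jiang, N. Batch value-function approximation with only realizability. In *ICML*, 2021.

Zanette, A. and Wainwright, M. J. Bellman residual orthogonalization for offline reinforcement learning. In *NeurIPS*, 2022.

Zhang, S., Yao, H., and Whiteson, S. Breaking the deadly triad with a target network. In *ICML*, 2021.

Zheng, Z. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
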